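\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Convergence Analysis of the On-line Estimator\\ of the Windmill Power Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based power maximization for a wind turbine requires the three parameters of its power coefficient. Bobtsov, Ortega, Aranovskiy and Cisneros proposed an on-line estimator of these parameters for a turbine running off-grid in a known constant wind. Their main theorem asserts global exponential convergence under interval excitation. We give a short, self-contained proof that needs no swapping lemma, no monotonicity property and no prior bounds on the parameters. The original statement admits every positive definite adaptation gain $\Gamma$, and in that generality it is false. We prove it for exactly those gains for which it holds for all admissible parameters: $\Gamma_{12}=\Gamma_{13}=0\le\Gamma_{23}$, a class that contains all the diagonal gains. Two small changes to the estimator cover the other positive definite gains. We also prove that the excitation hypothesis holds whenever the rotor starts away from its equilibrium.
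\end{abstract}

\section{Introduction}\label{sec1}

The fraction of the wind's power that a turbine captures is called its power coefficient. In a standard model \cite{Heier} it is an affine function times an exponential, with three parameters that determine the best rotor speed. As shown in \cite{BOAC}, recovering them from one free-running transient of the rotor amounts to the following.

\medskip
\noindent\textbf{Identification Problem.} A positive signal $z$ is measured and obeys
\[
\dot z=-k\,c_1z^3(z-c_2)e^{-c_3z},
\]
where $k>0$ is known and $c_1,c_2,c_3>0$ are not. Generate on-line, using bounded signals, an estimate that converges exponentially to $c=\col(c_1,c_2,c_3)$.
\medskip

The solution in \cite{BOAC} combines least squares (LS) with dynamic regressor extension and mixing (DREM) \cite{ABOP}. Its convergence under interval excitation (IE) is the main theorem of that paper, \cite[Proposition 2]{BOAC}.\footnote{All references to \cite{BOAC} are to its arXiv version.} The argument there has three stages. A regression equation is derived from an elimination lemma and the Swapping Lemma. It is then reparameterized so that a Jacobian satisfies a matrix inequality, from which strong monotonicity is inferred. Finally, monotonicity and an excitation lemma are used in a Lyapunov analysis.

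Two later papers are close to this one. Ortega, Romero and Aranovskiy \cite{ORA} analyze LS+DREM for general regressions, assuming a global monotonicity property that fails for the windmill (see \textbf{D4} below). Glushchenko and Lastochkin \cite{GL} avoid monotonicity for a class of polynomial parameterizations, but they use a different estimator and take the regression and its excitation as given.

Our proof keeps the estimator of \cite{BOAC} and shortens the argument as follows. First, the regression equation is obtained by integrating one exact derivative. Second, the LS equations are solved in closed form, which makes the excitation lemma unnecessary. Third, the monotonicity stage is dropped: the estimate that multiplies the third error stays positive, and this sign is all that convergence needs. Only calculus, linear algebra and basic facts on differential equations are used.

One correction to the statement is unavoidable. In \cite{BOAC} the adaptation gain $\Gamma$ is any positive definite matrix. We prove the theorem when
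\begin{equation}\label{gain}
\Gamma_{12}=\Gamma_{13}=0,\qquad \Gamma_{23}\ge0,
\end{equation}
and give a counterexample for \emph{each} other gain. Condition \eqref{gain} holds for every diagonal gain, including the one simulated in \cite{BOAC}. No other hypothesis is strengthened, and the tuning condition of \cite{BOAC} that depends on the unknown parameters is removed.

Section \ref{sec2} describes the model and Section \ref{sec3} derives the regression equation. The main theorem is proved in Section \ref{sec4}. Section \ref{sec5}, which that proof does not use, treats the gains that violate \eqref{gain}. Section \ref{sec6} concludes.

\medskip
\noindent\textbf{Notation.} We write $\R_+:=(0,\infty)$, $I_n$ for the identity matrix, $|\cdot|$ for the Euclidean norm and $\adj$ for the adjugate. Positive definite matrices are symmetric. Dots are derivatives in the time $t$, and primes are derivatives in a rescaled time $s$. A continuous $\phi:[0,\infty)\to\R^{n\times4}$ is IE if
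\begin{equation}\label{ie}
\int_0^{t_c}\phi^\top\phi\,d\tau\ge C_cI_4\qquad\text{for some }t_c,C_c>0.
\end{equation}

\section{Dynamics of the System and Problem Formulation}\label{sec2}

Let $\omega$ be the rotor speed, $v_w$ the wind speed, $T_e$ the electrical torque and $z:=v_w/\omega$. The model is
\begin{equation}\label{model}
J\dot\omega=\kappa\frac{v_w^3}{\omega}C_p(z)-T_e,\qquad C_p(z)=c_1(z-c_2)e^{-c_3z},
\end{equation}
with $J,\kappa>0$ known and $c\in\R^3_+$ unknown. We work in the setting of the main theorem of \cite{BOAC}.

\medskip
\noindent\textbf{Assumption A1} [Rotor] The speed $\omega$ is measured, and $\omega(0)>0$.

\noindent\textbf{Assumption A2} [Wind] The value $v_w>0$ is known and does not vary.

\noindent\textbf{Assumption A3} [Off-grid operation] $T_e=0$.
\medskip

Since $\dot z=-v_w\dot\omega/\omega^2$, we obtain the equation of the Identification Problem with $k:=\kappa v_w/J$. Put $z_0:=z(0)$. The right side of that equation is $-(z-c_2)$ times a positive continuous function of $z>0$. Hence $z$ stays between $z_0$ and $c_2$, and both $z-c_2$ and $\dot z$ decay exponentially. If $z_0\ne c_2$, then $\dot z$ never vanishes.

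We use the parameters and the mappings of \cite{BOAC}:
\[
\eta:=\begin{bmatrix}kc_1e^{-c_3z_0}\\ kc_1c_2e^{-c_3z_0}\\ c_3\end{bmatrix}\in\R_+^3,\qquad
\C(x):=\begin{bmatrix}x_1e^{x_3z_0}/k\\ x_2/x_1\\ x_3\end{bmatrix},\qquad
\W(x):=\begin{bmatrix}x_1\\x_2\\x_1x_3\\x_2x_3\end{bmatrix}.
\]
The vector to be estimated is then $c=\C(\eta)$, and the dynamics read
\begin{equation}\label{zdyn}
e^{\eta_3(z-z_0)}\dot z=\eta_2z^3-\eta_1z^4 .
\end{equation}

\section{A Regression Equation for Parameter Identification}\label{sec3}

Here we turn \eqref{zdyn} into a relation between measured signals that is linear in $\W(\eta)$. Part (i) below takes the place of \cite[Lemmas 2, 3 and Proposition 1]{BOAC}. Part (ii) is an addition, since IE is assumed in \cite{BOAC}.

\begin{proposition}\label{pro1}
Let \eqref{model} satisfy Assumptions A1--A3 and fix $\sigma>0$. Define
\begin{equation}\label{filters}
\dot w=-\sigma w,\quad w(0)=1,\qquad \dot\mu_j=-\sigma\mu_j+wz^j,\quad\mu_j(0)=0,\quad j=3,4,5,
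\end{equation}
\[
y:=w(z-z_0),\qquad \phi:=\begin{bmatrix}-\mu_4&\ \mu_3&\ z\mu_4-\mu_5&\ \mu_4-z\mu_3\end{bmatrix}.
\]
\begin{enumerate}
\item[(i)] All these signals are bounded, and
\begin{equation}\label{reg}
y=\phi\,\W(\eta).
\end{equation}
\item[(ii)] If $z_0\neq c_2$, then $\phi$ is IE.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $t$. By \eqref{zdyn},
\[
\frac{d}{d\tau}\Big\{[z(\tau)-z(t)]\,e^{\eta_3(z(\tau)-z_0)}\Big\}
=\big\{1+\eta_3[z(\tau)-z(t)]\big\}\big[\eta_2z^3(\tau)-\eta_1z^4(\tau)\big].
\]
The function being differentiated equals $0$ at $\tau=t$ and $z_0-z(t)$ at $\tau=0$. So the unknown exponential disappears when we integrate over $[0,t]$. With $m_j(t):=\int_0^tz^j\,d\tau$, the result is
\begin{equation}\label{key}
z-z_0=\psi\,\W(\eta),\qquad \psi:=\begin{bmatrix}-m_4&\ m_3&\ zm_4-m_5&\ m_4-zm_3\end{bmatrix}.
\end{equation}
Since $w=e^{-\sigma t}$ and $\mu_j=wm_j$, multiplying by $w$ gives \eqref{reg}. Boundedness follows from $m_j=O(t)$.

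(ii) The kernel of $\int_0^t\phi^\top\phi\,d\tau$ can only shrink as $t$ grows, so it is eventually constant. It is therefore enough to show that $\phi u\equiv0$, with $u\in\R^4$, forces $u=0$. From $\phi u\equiv0$ we get $\dot\psi u\equiv0$, that is,
\[
z^3(u_2-u_1z)=\dot z\,(u_4m_3-u_3m_4).
\]
The right side is zero at $t=0$ and tends to zero as $t\to\infty$. Thus $u_2-u_1z$ vanishes at both $z_0$ and $c_2$, and $u_1=u_2=0$. As $\dot z\ne0$, this leaves $u_4m_3\equiv u_3m_4$. Differentiating gives $u_4\equiv u_3z$, so $u_3=u_4=0$.
\end{proof}

\subsection*{Discussion}

\noindent\textbf{D1} The regression of \cite{BOAC} also follows from \eqref{key}. The derivative of \eqref{key} is
\[
\dot z=\dot\psi\,\W(\eta),\qquad \dot\psi=\begin{bmatrix}-z^4&\ z^3&\ \dot zm_4&\ -\dot zm_3\end{bmatrix},
\]
which is the identity of \cite[Lemma 2]{BOAC} for $T_e=0$. Pass this equation, and its quotient by $z^3$, through the filter with transfer function $\sigma/(\mathfrak p+\sigma)$, started at rest. The outputs are the two rows of the regression in \cite{BOAC}. They are bounded because $\dot\psi$ and $1/z$ are. For $z_0\ne c_2$ that regressor is IE too: a filter output that vanishes identically has zero input, so the proof of (ii) applies.

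\medskip
\noindent\textbf{D2} The idea of removing the exponential with integrals of powers of $z$ is due to \cite{BOAC}. Cancelling a boundary term by a multiplier that vanishes there is the device of the modulating function method \cite{Shinbrot}; our multiplier is $z(\tau)-z(t)$. An exponential weight like $w$ is used in \cite{GL}. Here it avoids the unbounded integrators noted in \cite[Section 9]{BOAC}.

\medskip
\noindent\textbf{D3} If $z_0=c_2$, then $z$ is constant whatever $c_1$ and $c_3$ are, so no estimator can find them. In this case $\phi\,\W(\eta)\equiv0$ for both regressions, and neither is IE.

\section{Convergence of the Estimator of the Power Coefficient Parameters}\label{sec4}

We now prove the main theorem. It is stated for a regressor with any number of rows, so it applies to the regressor of \cite{BOAC} as well as to that of Proposition \ref{pro1}.

\medskip
\noindent\textbf{Assumption A4} [Excitation] The continuous signals $y(t)\in\R^n$ and $\phi(t)\in\R^{n\times4}$ satisfy \eqref{reg} with $\eta\in\R^3_+$, and $\phi$ satisfies \eqref{ie}.
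\medskip

The LS+DREM estimator of \cite{BOAC} has scalar gains $\alpha,\gamma,f_0>0$ and a positive definite gain $\Gamma\in\R^{3\times3}$. Its equations are
\begin{subequations}\label{est}
\begin{align}
\dot{\hat\W}&=\gamma F\phi^\top(y-\phi\hat\W),&\hat\W(0)&=\W_0,\label{esta}\\
\dot F&=-\gamma F\phi^\top\phi F,&F(0)&=I_4/f_0,\label{estb}\\
\dot{\hat\eta}&=\Gamma\Delta T[Y-\Delta\W(\hat\eta)],&\hat\eta(0)&=\eta_0,\label{estc}
\end{align}
\end{subequations}
with output $\hat c:=\C(\hat\eta)$, where
\[
\Delta:=\det(I_4-f_0F),\qquad Y:=\adj(I_4-f_0F)(\hat\W-f_0F\W_0),\qquad
T:=\begin{bmatrix}\alpha&0&0&0\\0&\alpha&0&0\\0&0&0&1\end{bmatrix}.
\]

\begin{proposition}[Main theorem]\label{pro2}
Let Assumption A4 hold, let $\alpha,\gamma,f_0>0$, and let the positive definite matrix $\Gamma$ satisfy \eqref{gain}. For every $\W_0\in\R^4$ and $\eta_0\in\R^3_+$, the signals $\hat\W,F,\Delta,Y,\hat\eta,\hat c$ are defined and bounded on $[0,\infty)$, and
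\[
|\hat c(t)-c|\le Ke^{-\lambda t},\qquad t\ge0,
\]
for some $K,\lambda>0$. The rate $\lambda$ can be chosen independently of $\W_0$ and $\eta_0$.
\end{proposition}

\begin{proof}
\emph{(The LS equations)} Let $G(t):=\frac{\gamma}{f_0}\int_0^t\phi^\top\phi\,d\tau$, with eigenvalues $g_i(t)\ge0$. Substitution shows that the solution of \eqref{esta}, \eqref{estb} is
\[
f_0F=(I_4+G)^{-1},\qquad \hat\W=\W(\eta)+f_0F[\W_0-\W(\eta)].
\]
Hence $\hat\W-f_0F\W_0=(I_4-f_0F)\W(\eta)$, and
\[
Y=\Delta\W(\eta),\qquad \Delta=\prod_{i=1}^4\frac{g_i}{1+g_i}.
\]
These four signals are bounded, and \eqref{ie} gives $\Delta\ge\delta:=[\gamma C_c/(f_0+\gamma C_c)]^4$ for $t\ge t_c$. By the chain rule, the solution of \eqref{estc} is $\hat\eta(t)=x(s(t))$, where
\begin{equation}\label{auto}
x'=\Gamma T[\W(\eta)-\W(x)],\quad x(0)=\eta_0,\qquad s(t):=\int_0^t\Delta^2d\tau\ge\delta^2(t-t_c).
\end{equation}
So far $\Gamma$ was arbitrary.

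\smallskip
\emph{(The error equations)} Write $a:=\Gamma_{22}$, $b:=\Gamma_{23}\ge0$, $d:=\Gamma_{33}$ and $\tilde x:=x-\eta$. Since $x_2x_3-\eta_2\eta_3=\eta_3\tilde x_2+x_2\tilde x_3$, equation \eqref{auto} becomes
\begin{equation}\label{err}
\tilde x_1'=-\alpha\Gamma_{11}\tilde x_1,\qquad
\tilde x_2'=-p\,\tilde x_2-b\,x_2\tilde x_3,\qquad
\tilde x_3'=-q\,\tilde x_2-d\,x_2\tilde x_3 .
\end{equation}
Here $p:=\alpha a+b\eta_3$ and $q:=\alpha b+d\eta_3$ are positive, and $D:=pd-qb=\alpha(ad-b^2)>0$.

The component $x_1$ tends to $\eta_1$ monotonically and exponentially. The component $x_2$ stays positive, because $x_2'=p\eta_2>0$ wherever $x_2=0$. Consequently, for almost every $s$,
\[
|\tilde x_2|'\le-p|\tilde x_2|+b\,x_2|\tilde x_3|,\qquad
|\tilde x_3|'\le q|\tilde x_2|-d\,x_2|\tilde x_3|.
\]
The locally Lipschitz function $V:=(d+q)|\tilde x_2|+(p+b)|\tilde x_3|$ therefore satisfies
\[
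V'\le-D\big(|\tilde x_2|+x_2|\tilde x_3|\big)\le0,
\]
so $x$ is bounded and exists for all $s\ge0$. From $\eta_2\le x_2+|\tilde x_2|$ and $(p+b)|\tilde x_3|\le V$ we get
\[
\eta_2V\le(h+V)\big(|\tilde x_2|+x_2|\tilde x_3|\big),\qquad h:=\eta_2(d+q)+p+b .
\]
Thus $V'\le-D\eta_2V/(h+V)$. Since $V\le V(0)$, the function $V$ decays exponentially, and once $V\le h$ its rate is at least $D\eta_2/(2h)$.

We have shown that $|\tilde x(s)|=O(e^{-\rho s})$ with $\rho:=\min\{\alpha\Gamma_{11},D\eta_2/(2h)\}$. Moreover, $x$ and $\eta$ lie in a compact box inside $\{x_1>0\}$, on which $\C$ is Lipschitz. By \eqref{auto}, the claim holds with $\lambda=\rho\delta^2$.
\end{proof}

Propositions \ref{pro1} and \ref{pro2} together solve the Identification Problem in every case not excluded by \textbf{D3}.

\begin{corollary}
Let Assumptions A1--A3 hold and let $z_0\ne c_2$. Drive \eqref{est} by the signals of Proposition \ref{pro1}, with gains and initial values as in Proposition \ref{pro2}. Then $\hat c\to c$ exponentially, and all signals are bounded, including the states of \eqref{filters}.
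\end{corollary}

\subsection*{Discussion}

\noindent\textbf{D4} In \cite{BOAC} it is required that $4\alpha\eta_2>\eta_3^2$, and from this it is inferred that
\[
(\xi-\zeta)^\top T[\W(\xi)-\W(\zeta)]\ge\rho|\xi-\zeta|^2
\]
for some $\rho>0$ and all $\xi,\zeta\in\R^3$. But if $\xi$ and $\zeta$ differ only in the third entry, the left side is $\xi_2|\xi-\zeta|^2$. So no such $\rho$ exists, even on $\R^3_+$. Our proof uses neither this inequality nor the bound on $\alpha$. It also keeps $\hat\eta_1$ away from zero, so the projection suggested in \cite[Section 9]{BOAC} is not needed under \eqref{gain}.

\medskip
\noindent\textbf{D5} The closed form of the LS solution is classical, and the identity $Y=\Delta\W(\eta)$ is the one used in \cite{BOAC,ORA}. The integral $\int\Delta^2$ governs the convergence of DREM estimators already in \cite{ABOP}. Weighted sums of absolute values are a standard tool for diagonally dominant systems \cite{Willems}. For diagonal $\Gamma$ even this tool can be avoided: then $b=0$, and \eqref{err} consists of three scalar linear equations that can be solved one after another.

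\section{The Remaining Adaptation Gains}\label{sec5}

This section shows that \eqref{gain} cannot be relaxed, and then records what is true for an arbitrary gain. Let
\[
\Omega:=\{x\in\R^3_+:\ 4\alpha x_2>x_3^2\}
\]
be the set on which the tuning condition of \cite{BOAC} holds.

\begin{proposition}\label{pro3}
Let $\alpha>0$ and let the positive definite matrix $\Gamma$ violate \eqref{gain}. There are $\eta,\eta_0\in\Omega$ for which the conclusion of Proposition \ref{pro2} fails, for all $\gamma,f_0>0$, all $\W_0$ and all signals satisfying Assumption A4.
\end{proposition}

\begin{proof}
The function $s(t)$ is continuous and maps $[0,\infty)$ onto itself, so it suffices to study the solution $x$ of \eqref{auto}.

\smallskip
\emph{(First case: $\Gamma_{12}=\Gamma_{13}=0$ and $\Gamma_{23}<0$)} On the whole plane $x_2=0$ we have
\[
x_2'=\eta_2(\alpha\Gamma_{22}+\eta_3\Gamma_{23}).
\]
Choose $\eta_3$ so large that the bracket is negative. Then take $\eta_1=1$ and $\eta_2$ so large that $\eta\in\Omega$. The solution from $(1,0,0)$ enters $\{x_2<0\}$. By continuous dependence, so does the solution from $\eta_0=(1,\varepsilon,\varepsilon)\in\Omega$ for small $\varepsilon>0$. It cannot cross the plane again, and $x_1\equiv1$. Hence $\hat c_2$ becomes negative and stays so while the solution exists, whereas $c_2>0$.

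\smallskip
\emph{(Second case: $(\Gamma_{12},\Gamma_{13})\ne(0,0)$)} Fix $\eta_2,\eta_3>0$ with $4\alpha\eta_2>\eta_3^2$. On the plane $x_1=0$,
\[
x_1'=\alpha\Gamma_{11}\eta_1+r(x_2,x_3),\qquad r:=\alpha\Gamma_{12}(\eta_2-x_2)+\Gamma_{13}(\eta_2\eta_3-x_2x_3).
\]
At $(\eta_2,\eta_3)$ the function $r$ vanishes and its gradient does not. So $r(\xi_2,\xi_3)<0$ at some nearby point with $\xi_2,\xi_3>0$ and $4\alpha\xi_2>\xi_3^2$. Choose $\eta_1>0$ so small that $x_1'<0$ at $(0,\xi_2,\xi_3)$. For small $\varepsilon>0$, the solution from $\eta_0=(\varepsilon,\xi_2,\xi_3)\in\Omega$ reaches $x_1=0$ with $x_2>0$. Thus $\hat c_2=\hat\eta_2/\hat\eta_1$ is unbounded.
\end{proof}

These counterexamples do occur for the windmill. Any $\eta\in\R_+^3$ arises from $c=\C(\eta)$ with any $z_0\ne\eta_2/\eta_1$, and Assumption A4 then holds for the regressor of \cite{BOAC} by \textbf{D1}. An instance of the first case is
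\[
\alpha=1,\qquad\eta=\col(1,1,1),\qquad\Gamma=\begin{bmatrix}1&0&0\\0&1&-2\\0&-2&5\end{bmatrix}.
\]
A projection of $\hat\eta_1$ does not help here, since $\hat\eta_1\equiv\eta_1$.

Part (i) of the next result is the regional statement that monotonicity does support. Part (ii) restores global convergence by using the linear relation $Y_4=Y_2\eta_3$, in the manner of \cite{GL}.

\begin{proposition}\label{pro4}
Let Assumption A4 hold, let $\alpha,\gamma,f_0>0$ and $\W_0\in\R^4$, and let $\Gamma$ be any positive definite matrix. Put $U(x):=(x-\eta)^\top\Gamma^{-1}(x-\eta)$. In each of the following cases the signals of the estimator are bounded and $\hat c\to c$ exponentially.
\begin{enumerate}
\item[(i)] The ellipsoid $E:=\{x:U(x)\le U(\eta_0)\}$ is contained in $\Omega$.
\item[(ii)] The vector $\eta_0\in\R^3$ is arbitrary, the entry $\Delta\hat\eta_2\hat\eta_3$ of $\Delta\W(\hat\eta)$ in \eqref{estc} is replaced by $Y_2\hat\eta_3$, and $\hat c_2$ is redefined as $\hat\eta_2/\max\{\hat\eta_1,e^{-t}\}$.
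\end{enumerate}
\end{proposition}

\begin{proof}
The LS equations and the time $s$ are as in the proof of Proposition \ref{pro2}.

(i) With $\nu:=(x+\eta)/2$ we have $x_2x_3-\eta_2\eta_3=\nu_3\tilde x_2+\nu_2\tilde x_3$, so
\[
U'=-2\big(\alpha\tilde x_1^2+\alpha\tilde x_2^2+\nu_3\tilde x_2\tilde x_3+\nu_2\tilde x_3^2\big).
\]
If $x\in E$, then $\nu\in E\subset\Omega$ and the quadratic form in brackets is positive definite. By compactness, $U'\le-\rho U$ on $E$ for some $\rho>0$. Hence $x$ stays in $E$, where $\C$ is Lipschitz, and converges exponentially.

(ii) The error equation is now $\tilde x'=-\Gamma\diag(\alpha,\alpha,\eta_2)\tilde x$, so $U'\le-\rho U$ on $\R^3$ for some $\rho>0$. Thus $\hat\eta\to\eta$ exponentially. The new denominator is continuous and positive, and it equals $\hat\eta_1$ for large $t$. The claims on $\hat c$ follow.
\end{proof}

\section{Concluding Remarks and Future Research}\label{sec6}

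For an off-grid turbine in a known constant wind, the convergence theorem of \cite{BOAC} rests on three elementary facts: the integral identity \eqref{key}, the closed form of the LS solution, and the positivity of $\hat\eta_2$. The theorem holds for all admissible parameters precisely when the gain satisfies \eqref{gain}. Its excitation hypothesis says only that the rotor does not start at equilibrium.

The results concern exact measurements, and we make no claim about performance under noise. A bound on the constant $C_c$ in terms of $|z_0-c_2|$ would be a first step in that direction. Estimation under a general electrical torque is also not treated here.

\end{document}
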